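\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{appr}{Approximation}

\newcommand{\high}{\operatorname{high}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{A Short Proof of the Regret Bound for\\ Dyadic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dyadic RL is a two-level reinforcement learning algorithm for mobile health, built on randomized least-squares value iteration (RLSVI). Its regret bound was obtained by reduction to Russo's worst-case analysis of RLSVI. In this paper, we prove the bound directly from three short lemmas. The proof uses no confidence sets, and the only concentration inequality applied to the data is the scalar Azuma--Hoeffding inequality. With the original assumptions and tuning, it gives an explicit constant and a smaller dependence on the state spaces. We also show that the order of updates used in the original proof is essential: with the different order printed in the original pseudocode, the bound is false.
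\end{abstract}

\section{Introduction}
\label{section:introduction}

A mobile health intervention may act on two time scales, for instance through a daily message to a patient and a weekly activity shared with a care partner. \citet{li2023dyadic} designed \textit{dyadic RL} for this setting. Each of $K$ episodes has $W$ time blocks of $H$ periods. The algorithm takes one high-level action per block and one low-level action per period. Their main theorem bounds its regret in the tabular case by
\begin{equation}
\label{eqn:original}
\tilde O\left(H^3 S^{3/2} A^{1/2} |\cS^{\high}|^{1/2}\sqrt{KW}\right),
\end{equation}
where $S$ and $A$ count augmented states and actions, and $\cS^{\high}$ is the high-level state space.

Their proof separates the blocks by high-level state and applies the theorem of \citet{russo2019worst} to each group. A complete argument along these lines therefore includes the ten lemmas behind that theorem, which address two difficulties. First, the sampled values are optimistic only some of the time. Second, they can be much larger than $H$, which magnifies errors in the estimated transitions.

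Our proof simplifies this argument in three ways.
\begin{enumerate}
\item \textit{No confidence sets.} Let $\Delta_t$ be the regret in block $t$ and $p_t$ the conditional probability of optimism. We start from
\begin{equation}
\label{eqn:cs}
\Big(\E\sum_t \Delta_t\Big)^2 \le \Big(\sum_t \E[1/p_t]\Big)\Big(\sum_t \E[p_t\Delta_t^2]\Big)
\end{equation}
and show that $\E[1/p_t]$ is logarithmic. Histories are never divided into good and bad ones.
\item \textit{No bound on the sampled value functions.} We expand every error in the estimated model, where it involves only true values, which lie in $[0,H]$. One telescoping inequality then returns us to the true model.
\item \textit{One error sum.} A single variance computation covers the rewards, the transitions and the injected noise. It needs no $\ell_1$ concentration inequality, and it treats all high-level states together.
\end{enumerate}

One point about the statement needs care. The proof of \citet{li2023dyadic} identifies dyadic RL with RLSVI over $H+1$ periods, so that both levels use the same low-level posterior draw. This is the algorithm we analyze. In their pseudocode, the high level instead uses the draw from the preceding block. We show separately that \eqref{eqn:original} fails for that version, so the theorem has to be read as in its original proof.

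Section~\ref{section:dyadic_rl} describes the setting and the algorithm, and Section~\ref{section:theory} states the bound. The entire proof is in Appendix~\ref{appendix:proof}. Appendix~\ref{appendix:order} contains the counterexample and is not used in the proof.

\subsection{Related work}

\paragraph{Randomized Value Functions}
RLSVI is due to \citet{osband2016generalization}. The closest work to ours is \citet{russo2019worst}, from which we keep three ideas: the value-difference identity, the observation that the perturbed value of an optimal policy is Gaussian, and the comparison with an independent copy of the noise. Later worst-case analyses concern modified algorithms that clip or override the sampled values \citep{zanette2020frequentist, agrawal2021improved, xiong2022near}. \citet{kitamura2026randomized} simplify the analysis of linear Thompson sampling, also by changing the algorithm. \citet{goo2026minimax} treat unmodified posterior sampling, but bound its Bayesian regret.

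\paragraph{The Probability of Optimism}
Dividing by the probability of optimism is standard for linear bandits \citep{agrawal2013thompson, abeille2017linear}, and \citet{janz2024ensemble} and \citet{abeille2025when} let this probability vary with the history. The idea of bounding the expectation of its reciprocal comes from the multi-armed analysis of \citet{agrawal2013further}. Inequality \eqref{eqn:cs} resembles the Cauchy--Schwarz step of \citet{russo2016information}.

\paragraph{Change of Measure}
Expectations under estimated and true dynamics are compared through the Hellinger distance by \citet[Lemma 5.2]{foster2021statistical} and \citet[Lemma 21]{levy2023efficient}. Our Lemma~\ref{lemm:transfer} is an elementary $\chi^2$ inequality of the same kind. Telescoping squared values is familiar from variance arguments such as that of \citet{azar2017minimax}.

\section{Dyadic RL}
\label{section:dyadic_rl}

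\subsection{Notation and setup}

Let $\cS^{\high}, \cA^{\high}, \cS^{\low}, \cA^{\low}$ be the finite state and action spaces of the two levels, and put
\[
L = |\cS^{\low}|, \qquad S = |\cS^{\high}|\,(|\cA^{\high}|+1)(L+1), \qquad A = |\cA^{\high}\cup\cA^{\low}|, \qquad T = KW.
\]
We number the blocks of all episodes consecutively as $t=1,\dots,T$. In period $0$ of a block, the agent sees $s^{\high}$, chooses $a^{\high}$ and receives reward zero. In each period $h=1,\dots,H$, it sees $s^{\low}$, chooses $a^{\low}$ and receives a reward in $[0,1]$.

By a \textit{state} we mean $(0,s^{\high})$ in period $0$ and $(h,s^{\high},a^{\high},s^{\low})$ in period $h\ge1$. Period $H$ leads to a terminal state, at which all value functions vanish. We write $x_t$ for the initial state of block $t$. A \textit{cell} $z=(s,a)$ is a nonterminal state together with an action of the appropriate level. There are at most $HSA$ cells. Each has at most $L$ possible next states and is visited at most once per block.

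\subsection{Approximations for the environment}

Approximations 1 and 2 of \citet{li2023dyadic} contain the following condition, which is all that we use.

\begin{appr}[Homogeneous Blocks]
\label{appr:blocks}
Whenever a cell $z$ is visited, conditionally on the entire past, the reward has mean $R_z$ and the next state has distribution $P_z$. Neither depends on the block.
\end{appr}

They further assume that the high-level state is a Markov chain unaffected by the actions, with a kernel that may depend on the block number. Here $x_t$ may depend on the past in any way. For a function $f$ on states, we write $P_zf=\sum_{s'}P_z(s')f(s')$.

\subsection{Dyadic RL algorithm}
\label{subsection:algorithm}

In block $t$, the algorithm draws a function $\tilde Q$ on cells, working backwards from period $H$. Write $\tilde V(s)=\max_a\tilde Q(s,a)$. For each period, it regresses the targets $r+\tilde V(s')$ from earlier blocks on the features of the visited cells, where $r$ and $s'$ are the observed reward and next state. The regression is Bayesian, with noise variance $\sigma_t^2$ and prior $N(0,\lambda_t^{-1}I)$, and $\tilde Q$ is sampled from its posterior. Periods $H,\dots,1$ form the low-level RLSVI agent. Period $0$ is the high-level Thompson sampling agent, whose constructed reward is $\tilde V(s')$. The algorithm then follows the policy $\pi_t$ that is greedy for $\tilde Q$.

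Let $n_z$ be \textit{one plus} the number of visits to $z$ before block $t$. Let $\hat R_z$ be the total reward of these visits divided by $n_z$, and let $\hat P_z(s')$ be the number of them that led to $s'$, also divided by $n_z$. Thus $\hat P_z$ has total mass less than one. With one-hot features and $\lambda_t=1/\sigma_t^2$, the posterior covariance is diagonal with entries $\sigma_t^2/n_z$, and the draw is
\begin{equation}
\label{eqn:draw}
\tilde Q(z) = \hat R_z+\hat P_z\tilde V+\xi_z, \qquad \xi_z=\sigma_t g_z/\sqrt{n_z},
\end{equation}
where the $g_z$ are fresh independent standard Gaussians.

\section{A Regret Bound}
\label{section:theory}

A policy $\pi$ assigns an action to each state. Let $V^\pi(s)\in[0,H]$ be its expected reward from $s$ to the end of the block. Fix an optimal policy $\pi^*$, write $V^*=V^{\pi^*}$, and define
\[
\Delta_t=V^*(x_t)-V^{\pi_t}(x_t), \qquad \Regret(K,W)=\E\sum_{t=1}^T\Delta_t .
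\]
Let $N_t$ be the number of earlier blocks with the same high-level state as block $t$. When there are none we set $N_t=1$, so that the logarithm below is defined.

\begin{theo}[Regret Bound]
\label{theo:regret_bound}
Suppose that Approximation~\ref{appr:blocks} holds. Run dyadic RL with one-hot features and, at both levels, the parameters
\begin{equation}
\label{eqn:tuning}
\sigma_t^2=\tfrac12H^3S\log(2HSAN_t), \qquad \lambda_t=1/\sigma_t^2 .
\end{equation}
Then, with $\ell=\log(4HSAKW)$,
\[
\Regret(K,W)\le 64\,\ell^2H^3S\sqrt{A\,|\cS^{\low}|\,KW}.
\]
\end{theo}

The tuning \eqref{eqn:tuning} is that of \citet[Theorem 1]{li2023dyadic}. Since $|\cS^{\low}|\le S/|\cS^{\high}|$, Theorem~\ref{theo:regret_bound} implies their bound \eqref{eqn:original} and improves it by a factor of at least $|\cS^{\high}|$.

The exponent of $H$ deserves a comment. Lemmas 7--9 in the arXiv version of \citet{russo2019worst} bound the transition error over $K$ episodes by the product of $\tilde O(H^3\sqrt{SK})$ and $\tilde O(\sqrt{S^2AH})$. As displayed, they yield $H^{7/2}$. Our Lemma~\ref{lemm:transfer} replaces that step and gives the stated $H^3$.

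\section*{Discussion}

The proof uses little about the choice of $\sigma_t$. Because $S\ge4$ and $\log 8>2$, the tuning satisfies
\begin{equation}
\label{eqn:range}
H^3S\le\sigma_t^2\le\tfrac12H^3S\ell,
\end{equation}
and the theorem holds for any $\sigma_t$ in this range that is chosen before the draw, with $\lambda_t=1/\sigma_t^2$. In particular, the constant variance $H^3S$ suffices. We do not claim that the powers of $H$ and $S$ are optimal, and, like the original result, ours concerns expected regret in the tabular setting.

\begin{thebibliography}{99}

\bibitem[Abeille and Lazaric(2017)]{abeille2017linear}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \textit{Electronic Journal of Statistics}, 11(2), 2017.

\bibitem[Abeille et~al.(2025)]{abeille2025when}
M.~Abeille, D.~Janz, and C.~Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.

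\bibitem[Agrawal et~al.(2021)]{agrawal2021improved}
P.~Agrawal, J.~Chen, and N.~Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. In \textit{AAAI}, 2021. arXiv:2010.12163.

\bibitem[Agrawal and Goyal(2013a)]{agrawal2013further}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \textit{AISTATS}, 2013.

\bibitem[Agrawal and Goyal(2013b)]{agrawal2013thompson}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. In \textit{ICML}, 2013.

\bibitem[Azar et~al.(2017)]{azar2017minimax}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \textit{ICML}, 2017.

\bibitem[Boucheron et~al.(2013)]{boucheron2013concentration}
S.~Boucheron, G.~Lugosi, and P.~Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Foster et~al.(2021)]{foster2021statistical}
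D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Goo and Hong(2026)]{goo2026minimax}
T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963probability}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Janz et~al.(2024)]{janz2024ensemble}
D.~Janz, A.~E. Litvak, and C.~Szepesv\'ari. Ensemble sampling for linear bandits: small ensembles suffice. In \textit{NeurIPS}, 2024.

\bibitem[Kitamura et~al.(2026)]{kitamura2026randomized}
T.~Kitamura, S.~Liu, and C.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

\bibitem[Levy et~al.(2023)]{levy2023efficient}
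O.~Levy, A.~Cohen, A.~Cassel, and Y.~Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. arXiv:2303.01464, 2023.

\bibitem[Li et~al.(2023)]{li2023dyadic}
S.~Li, L.~Salvat Niell, S.~W. Choi, I.~Nahum-Shani, G.~Shani, and S.~A. Murphy. Dyadic reinforcement learning. arXiv:2308.07843, 2023.

\bibitem[Osband et~al.(2016)]{osband2016generalization}
I.~Osband, B.~Van Roy, and Z.~Wen. Generalization and exploration via randomized value functions. In \textit{ICML}, 2016.

\bibitem[Russo(2019)]{russo2019worst}
D.~Russo. Worst-case regret bounds for exploration via randomized value functions. In \textit{NeurIPS}, 2019. arXiv:1906.02870.

\bibitem[Russo and Van Roy(2016)]{russo2016information}
D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \textit{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Xiong et~al.(2022)]{xiong2022near}
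Z.~Xiong, R.~Shen, Q.~Cui, M.~Fazel, and S.~S. Du. Near-optimal randomized exploration for tabular Markov decision processes. In \textit{NeurIPS}, 2022. arXiv:2102.09703.

\bibitem[Zanette et~al.(2020)]{zanette2020frequentist}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. In \textit{AISTATS}, 2020. arXiv:1911.00567.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{theo:regret_bound}}
\label{appendix:proof}

We usually omit the block index. The symbols $\PP_t$ and $\E_t$ denote conditioning on $x=x_t$ and on everything before block $t$. We first record two identities.

Let $d^\pi_z$ be the probability that $\pi$, started at $x$, visits the cell $z$. Define $\hat d^\pi_z$ in the same way under $\hat P$, with missing mass ending the block. By \eqref{eqn:draw} and backward induction, $\pi_t$ maximizes the perturbed value $J_\xi(\pi)=\ip{\hat d^\pi}{\hat R+\xi}$. Subtracting the Bellman equations of $\pi$ in the two models and unrolling along $\hat P$ gives
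\begin{equation}
\label{eqn:difference}
J_\xi(\pi)-V^\pi(x)=\ip{\hat d^\pi}{\xi+\epsilon^\pi}, \qquad
\epsilon^\pi_z=(\hat R_z+\hat P_zV^\pi)-(R_z+P_zV^\pi).
\end{equation}

Next, suppose that each visit to $z$ yields an observation $Y\in[0,b]$ with conditional mean $\mu$. Let $M_m$ be the sum of $Y-\mu$ over the first $m$ visits before block $t$, or over all of them if there are fewer. Visit times are stopping times, so $(M_m)$ is a martingale with increments in $[-\mu,b-\mu]$. The estimate $\hat\mu=\sum Y/n_z$ satisfies
\begin{equation}
\label{eqn:martingale}
\hat\mu-\mu=(M_{n_z-1}-\mu)/n_z .
\end{equation}
The Azuma--Hoeffding inequality \citep{hoeffding1963probability} states that $\PP(|M_m|\ge y)\le2e^{-2y^2/(mb^2)}$.

\begin{lemm}[Optimism]
\label{lemm:optimism}
The probability $p_t=\PP_t\big(J_\xi(\pi^*)\ge V^*(x)\big)$ satisfies $\E[1/p_t]\le21\ell$.
\end{lemm}

\begin{proof}
Write $\epsilon=\epsilon^{\pi^*}$ and $\hat d=\hat d^{\pi^*}$. Let $Z$ be the fixed set of cells whose actions, at both levels, agree with $\pi^*$. It contains the support of $\hat d$, and $|Z|=|\cS^{\high}|(1+HL)\le HS/2$. By \eqref{eqn:difference}, $J_\xi(\pi^*)-V^*(x)$ is conditionally Gaussian with mean $\ip{\hat d}{\epsilon}$ and variance $\sigma_t^2\sum_z\hat d_z^2/n_z$. By Cauchy--Schwarz and \eqref{eqn:range}, its mean is within $u$ standard deviations of zero, where
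\[
u^2=\sum_{z\in Z}\frac{n_z\epsilon_z^2}{\sigma_t^2}\le\frac1{|Z|}\sum_{z\in Z}\frac{n_z\epsilon_z^2}{2H^2}.
\]
With $\varphi$ the standard normal density,
$p_t\ge\int_0^\infty\varphi(u+y)\,dy\ge e^{-u^2}\int_0^\infty\varphi(\sqrt2y)\,dy=e^{-u^2}/\sqrt8$.
Jensen's inequality now gives
\[
\E[1/p_t]\le\sqrt8\,\max_{z\in Z}\E\exp\big(n_z\epsilon_z^2/(2H^2)\big).
\]

Apply \eqref{eqn:martingale} to $Y=r+V^*(s')\in[0,H]$. Let $m$ be the smallest of $1,2,4,\dots$ with $m\ge n_z-1$. Then $M_{n_z-1}=M_m$, and Cauchy--Schwarz gives
\[
n_z\epsilon_z^2=\frac{(M_m-\mu)^2}{n_z}\le\frac{M_m^2}{n_z-1}+\mu^2\le\frac{2M_m^2}{m}+H^2,
\]
where $0/0=0$ if $n_z=1$. For each fixed $m$, Azuma--Hoeffding gives $\E\exp(M_m^2/(mH^2))\le1+\int_1^\infty2y^{-2}dy=3$. Summing over the at most $\log_2(4T)$ possible values of $m$, we get $\E[1/p_t]\le3\sqrt{8e}\,\log_2(4T)\le21\ell$.
\end{proof}

We measure all the errors at a cell by one number $\rho_z\ge0$. Define
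\[
\chi_z^2=\sum_{s'}\frac{(\hat P_z(s')-P_z(s'))^2}{P_z(s')}, \qquad
\rho_z^2=\frac1{n_z}+(\hat R_z-R_z)^2+\chi_z^2, \qquad c_z=\min\{1,\rho_z\}.
\]
The sum runs over the support of $P_z$, which almost surely contains that of $\hat P_z$. For every policy $\pi$,
\begin{equation}
\label{eqn:local}
|\xi_z|\le\sigma_t|g_z|\,c_z, \qquad |\epsilon_z^\pi|\le Hc_z .
\end{equation}
The first bound is immediate. For the second, $\epsilon^\pi_z$ is a difference of two numbers in $[0,H]$. Moreover $\|\hat P_z-P_z\|_1\le\chi_z$ by Cauchy--Schwarz, so in period $h$ we have $|\epsilon^\pi_z|\le|\hat R_z-R_z|+(H-h)\chi_z\le H\rho_z$, the reward term being zero when $h=0$.

\begin{lemm}[Change of Measure]
\label{lemm:transfer}
Every policy $\pi$ satisfies $\ip{\hat d^\pi}{c}^2\le(H+1)^2\ip{d^\pi}{\rho^2}$.
\end{lemm}

\begin{proof}
Define $U(s)=c_z+\hat P_zU$ with $z=(s,\pi(s))$, so that $U(x)=\ip{\hat d^\pi}{c}$. Suppose that $j\ge1$ periods remain after that of $s$. Then $0\le U\le j$ at the next states. Since $\hat P_z$ has mass at most one, $\sum_{s'}\hat P_z(s')^2/P_z(s')\le1+\chi_z^2$. Two applications of Cauchy--Schwarz give
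\[
\frac{U(s)^2}{j+1}\le c_z^2+\frac{(\hat P_zU)^2}{j}
\le c_z^2+(1+\chi_z^2)\frac{P_z(U^2)}{j}
\le(H+1)\rho_z^2+\frac{P_z(U^2)}{j}.
\]
For $j=0$ we have $U(s)^2\le\rho_z^2$. Telescoping along $P$ yields $U(x)^2/(H+1)\le(H+1)\ip{d^\pi}{\rho^2}$.
\end{proof}

\begin{lemm}[Total Error]
\label{lemm:total}
With $\rho$ evaluated in block $t$, we have $\sum_{t=1}^T\E\ip{d^{\pi_t}}{\rho^2}\le3HSAL\ell$.
\end{lemm}

\begin{proof}
The left side is the expected sum of $\rho_z^2$ over all visits to all cells. At the $n$th visit to $z$, if it occurs, $n_z=n$. For an observation $Y\in[0,1]$, the squared estimation error at this visit is $(M_{n-1}-\mu)^2/n^2$ by \eqref{eqn:martingale}, with $M$ defined for $t=T$. The increments of $M$ are orthogonal and have variance at most $\mu$, so
\[
\E(M_{n-1}-\mu)^2/n^2\le\big((n-1)\mu+\mu^2\big)/n^2\le\mu/n .
\]
Apply this to the reward and to the indicator of each next state. The $n$th visit to $z$ then contributes at most $(2+L)/n\le3L/n$ in expectation. Sum over $z$ and $n\le T$, using $1+\log T\le\ell$.
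\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:regret_bound}]
Fix a block and write $\pi=\pi_t$. Let $\xi'$ be a conditionally independent copy of $\xi$, with greedy policy $\pi'$. Except with probability $4HSAe^{-\ell}=1/T$, all the standard Gaussians in $\xi$ and $\xi'$ have magnitude at most $\sqrt{2\ell}$. In that case \eqref{eqn:range} and \eqref{eqn:local} bound each of $|\xi_z|$, $|\xi'_z|$ and $|\epsilon^\pi_z|$ by $Bc_z$, where $B=\ell\sqrt{H^3S}$.

If in addition $J_{\xi'}(\pi^*)\ge V^*(x)$, then the optimality of $\pi'$ for $J_{\xi'}$ and of $\pi$ for $J_\xi$ gives
\begin{align*}
\Delta_t\le J_{\xi'}(\pi')-V^\pi(x)
&\le J_{\xi'}(\pi')-J_\xi(\pi')+J_\xi(\pi)-V^\pi(x)\\
&=\ip{\hat d^{\pi'}}{\xi'-\xi}+\ip{\hat d^\pi}{\xi+\epsilon^\pi}
\le2B\big(\ip{\hat d^{\pi'}}{c}+\ip{\hat d^\pi}{c}\big).
\end{align*}
Under $\PP_t$, the event $J_{\xi'}(\pi^*)\ge V^*(x)$ has probability $p_t$ and is independent of $\Delta_t\in[0,H]$, and $\pi'$ has the same law as $\pi$. Squaring and applying Lemma~\ref{lemm:transfer}, we obtain
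\[
p_t\,\E_t\Delta_t^2\le16B^2\,\E_t\big[\ip{\hat d^\pi}{c}^2\big]+H^2/T\le64B^2H^2\,\E_t\ip{d^\pi}{\rho^2}+H^2/T .
\]
By Lemma~\ref{lemm:total}, $\sum_t\E[p_t\Delta_t^2]\le193H^6S^2AL\ell^3$. By Lemma~\ref{lemm:optimism}, $\sum_t\E[1/p_t]\le21T\ell$. Since $193\cdot21<64^2$, the Cauchy--Schwarz inequality \eqref{eqn:cs} completes the proof.
\end{proof}

\section{The Order of the Updates}
\label{appendix:order}

Algorithm 2 of \citet{li2023dyadic}, as printed, recomputes all the constructed high-level rewards at the end of each block. In period $0$ of block $t$, it therefore uses \eqref{eqn:draw} with the $\tilde V$ drawn in block $t-1$. We call this the \textit{lagged} version. If block $t-1$ had a more frequent high-level state, its draw had a larger variance. The high level can then be attracted by an option that the low level has stopped exploring.

\begin{prop}
There are environments satisfying the assumptions of \citet[Theorem 1]{li2023dyadic}, with $K=1$, $W=T$, $H=|\cS^{\high}|=|\cA^{\high}|=|\cA^{\low}|=2$ and $|\cS^{\low}|=O(\log^3T)$, in which the lagged version with tuning \eqref{eqn:tuning} has regret $\Omega(T^{2/3})$. For these environments, \eqref{eqn:original} is $\tilde O(\sqrt T)$.
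\end{prop}

\begin{proof}
Let $N=\lfloor T^{2/3}\rfloor$ and $D=\lceil\log^3T\rceil$. The high-level state is \textit{rare} in the $N$ blocks $T-2N+2,T-2N+4,\dots,T$ and \textit{common} otherwise. The low-level states are $0,\dots,D$. Period $1$ starts at $0$, and period $2$ pays nothing. The high-level actions are \textit{good} and \textit{bad}. After good, both period-$1$ actions pay $1$ and lead to $0$. After bad, the action \textit{safe} pays $0.95$ and leads to $0$, while \textit{lottery} pays nothing and leads to a uniform state in $\{1,\dots,D\}$. Each choice of bad costs at least $0.05$.

From now on, cells and plays refer to the rare state, and we call $\tilde Q(z)$ the score of $z$. Put $\sigma^2=4S\log(4SAN)\sim16D\log T$ and $m=\lceil\sigma^2\log^2T\rceil$. In every rare block $t$,
\[
2\le\sigma_t\le\sigma, \qquad \sigma_{t-1}=\big(\sqrt{3/2}+o(1)\big)\sigma .
\]
The conclusions below hold simultaneously over all blocks with probability $1-o(1)$. By a union bound, all the $g_z$ have magnitude at most $2\sqrt{\log T}$, so every cell with $n_z\ge m$ has noise $o(1)$. We also use a consequence of Azuma--Hoeffding: among $k$ successive trials with conditional success probability at least $q$, at least $qk/2$ succeed, except with probability $e^{-q^2k/2}$. Note that, given the past, the low-level draw of a block is independent of its high-level action.

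\textit{Step 1: after $O(m)$ plays of good, its score stays at $1+o(1)$.}
When good is played, each period-$2$ action has probability $1/2$. The two period-$1$ scores are $(1-1/n_z)(1+v)+\xi_z$, where $v$ is the larger period-$2$ score. With probability at least $0.4$ we have $|v|\le\sigma_t$. Given such a $v$, the difference of the two scores has mean within two standard deviations of zero. Each of the four reachable low-level cells is therefore visited with probability bounded below. After $O(m)$ plays all have $n_z\ge m$, which gives the claim.

\textit{Step 2: the lottery score concentrates.}
Let $n$ and $\hat P$ belong to the lottery cell, and let $n_{s,a}$ belong to the cells that follow it. In the draw of any block $t$, the lottery score is $\sigma_tF$, where
\begin{equation}
\label{eqn:lottery}
F=\frac{g_0}{\sqrt n}+\sum_{s=1}^D\hat P(s)\max_a\frac{g_{s,a}}{\sqrt{n_{s,a}}}.
\end{equation}
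We claim that $F\sim\sqrt{2D/(\pi n)}$, uniformly over draws with $n\ge D\log T$.

Given that lottery is played and leads to $s$, the less visited action at $s$ is chosen with probability at least $1/2$. Indeed, let the scores at $s$ be $X_1,X_2$, with variances $\alpha\ge\beta$. Reverse the sign of $X_1-X_2$ while fixing the independent variable $\beta X_1+\alpha X_2$ and all other noise. This preserves the law. When $X_1<X_2$, it does not decrease $\max(X_1,X_2)$, so lottery is still played.

Thus $|n_{s,1}-n_{s,2}|$ moves by $\pm1$ at each visit to $s$ and has nonpositive drift away from zero. Put $\eta=(\log T)^{-1/4}$. By Azuma--Hoeffding and a union bound over its last zero, this difference exceeds $1+\eta k$ after $k$ visits with probability at most $ke^{-\eta^2k/2}$. By the Chernoff bound, the number of visits to $s$ in $n-1$ lottery plays is within a factor $1\pm\eta$ of $(n-1)/D$, except with probability $2e^{-\eta^2(n-1)/(3D)}$. These probabilities sum to $o(1)$ over $s$, $k\ge\frac12\log T$ and $n\ge D\log T$.

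Hence $\hat P(s)\sim1/D$ and $n_{s,a}\sim n/(2D)$ uniformly. Since $\E\max(X_1,X_2)=\sqrt{(\alpha+\beta)/(2\pi)}$, the conditional mean of $F$ is asymptotic to $\sqrt{2D/(\pi n)}$. Also, $F$ is $\Lambda$-Lipschitz in $g$ with $\Lambda=O(n^{-1/2})$. A $\Lambda$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $\Lambda y$ with probability at most $2e^{-y^2/2}$ \citep[Theorem 5.6]{boucheron2013concentration}. Taking $y=2\sqrt{\log T}=o(\sqrt D)$ proves the claim.

\textit{Step 3: the low level abandons the lottery.}
Define $n^*$ by $\sigma\sqrt{2D/(\pi n^*)}=0.9$, so that $m$ and $D\log T$ are both $o(n^*)$. Once $n\ge n^*$, the lottery score drawn in a rare block is at most $0.91$. At each play of bad, with probability bounded below, the safe cell has $g_z\ge1$ and the sampled value of its next state is nonnegative. Its score is then at least $0.95(1-1/n_z)+\sigma_t/\sqrt{n_z}\ge0.95$. So safe is chosen $2m$ times within $O(m)$ further plays of bad. After that, the safe cell and one of the two cells following it have $n_z\ge m$. Its score then stays above $0.95-o(1)$, and lottery is never played again. Therefore $n\le(1+o(1))n^*$ throughout.

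\textit{Step 4: the high level keeps choosing bad.}
For a rare block $t$, consider the following event: in block $t-1$, the draw \eqref{eqn:lottery} has $g_0\ge1$ and a nonnegative sum over $s$; and in block $t$, the high-level cell of bad has $g_z\ge1$. The sum is at least a centered Gaussian, so the conditional probability of this event is bounded below. The event thus occurs in $\Omega(N)$ rare blocks.

On this event, the lottery score from block $t-1$ exceeds $1.05$. If $n<D\log T$, it is at least $\sigma/\sqrt{D\log T}\sim4$. Otherwise it is at least $0.9\sqrt{3/2}-o(1)$, by Steps 2 and 3. The high-level score of bad is then at least $1.05(1-1/n_z)+\sigma_t/\sqrt{n_z}\ge1.05$. By Step 1, good is chosen in only $O(m)=o(N)$ of these blocks. The regret is therefore $\Omega(N)=\Omega(T^{2/3})$.
\end{proof}

\end{document}
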